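\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of bounds for the smallest eigenvalue of the NTK\\ on separated spherical data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karhadkar, Murray and Mont\'ufar bounded the smallest eigenvalue of the neural tangent kernel (NTK) of a ReLU network for arbitrary $\delta$-separated data on the sphere $\S^{d-1}$. We give a short proof of their theorem. In Fourier space each data point contributes a function supported on a tube, and far from the origin these tubes are disjoint. The infinite-width lower bound therefore follows from Plancherel's identity and one integral, with no series expansion and no off-diagonal terms to estimate. The proof also improves the lower bound to order $\delta/\sqrt d$, which is the optimal order in terms of $\delta$ and $d$.
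\end{abstract}

\section{Introduction}

Gradient descent on a wide neural network is governed by the Gram matrix of the parameter gradients at the training points, known as the neural tangent kernel \citep{jacot}. Its smallest eigenvalue at initialization enters both the rate of convergence and the width at which convergence can be proved \citep{du,oymak}. It is thus useful to bound this eigenvalue using only the geometry of the data.

\citet{kmm} gave such bounds for separated points on a sphere of any dimension $d\ge3$. Their proof expands the infinite-width kernel in spherical harmonics. \citet{song} later found a much shorter treatment of that kernel through its power series. In both arguments one estimates the coefficients of an expansion, chooses a cutoff degree, and compares the off-diagonal entries of a matrix with its diagonal. In this work we show that all three tasks can be avoided.

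We consider a network $f(x;\bm\theta)$ with scalar output, input dimension $d=d_0$, hidden widths $d_1,\dots,d_{L-1}$ and activation $\sigma(t)=\max\{0,t\}$. The data are the columns of $X=[x_1,\dots,x_n]\in\R^{d\times n}$, and the NTK is the $n\times n$ matrix
\[
[K]_{ik}=\ip{\nabla_{\bm\theta}f(x_i)}{\nabla_{\bm\theta}f(x_k)} .
\]
Points $x_1,\dots,x_n\in\S^{d-1}$ are called \emph{$\delta$-separated} if $\|x_i-x_k\|\ge\delta$ and $\|x_i+x_k\|\ge\delta$ whenever $i\ne k$. All weights are independent standard Gaussians.

\paragraph{Main contributions.}
\begin{itemize}
\item Theorem~\ref{thm:shallow} is a stronger form of the main theorem of \citet{kmm}, which concerns shallow networks. Its complete proof, including finite width and the upper bound, is in Section~\ref{sec:proof}. The external tools are Plancherel's identity, the Fourier multiplier of the Hilbert transform, and the matrix Chernoff inequality.
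\item Proposition~\ref{prop:sharp} shows that our lower bound has the optimal order. It also shows that the original statement needs a small correction for $\delta$ near $1$, and that Theorem~\ref{thm:shallow} implies that statement wherever it is valid.
\item Theorem~\ref{thm:deep} applies the same method to deep networks and gives a lower bound of order $(\delta/\sqrt d)^3$.
\end{itemize}

Section~\ref{sec:related} compares our argument with earlier ones. Section~\ref{sec:shallow} treats shallow networks and Section~\ref{sec:deep} deep ones. The proof of Theorem~\ref{thm:shallow} uses nothing from the appendices.

\paragraph{Notations.}
We put $[n]=\{1,\dots,n\}$ and $\dot\sigma(t)=\one\{t>0\}$. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices, and $\succeq$ is the positive semidefinite order. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. The open unit ball of $\R^d$ is $B$ and its volume is $|B|$. The Fourier transform $\widehat u(w)=(2\pi)^{-d/2}\int u(\xi)e^{-\iu\ip{w}{\xi}}d\xi$ is normalized to be unitary on $L^2(\R^d)$. Inside an expectation, $w\sim\mathcal N(0,I_d)$.

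\section{Related work}\label{sec:related}

\paragraph{Prior work on the smallest eigenvalue of the NTK.}
For $\delta$-separated data, \citet{oymak} bound the smallest eigenvalue at infinite width below by $\delta/(100n^2)$, and \citet{panigrahi} obtain order $(\delta/\log n)^{3/2}$ at large polynomial width. The bound of \citet{kmm} is independent of $n$. It rests on the Funk--Hecke and addition formulas, estimates for Gegenbauer polynomials, Gershgorin's theorem, and asymptotics in three regimes. \citet{liu} use localized polynomial kernels to obtain order $\delta$, with a constant depending on $d$.

The simplest earlier argument we know is that of \citet[Lemma 2.1]{song}, which \citet{becchetti} extend to other homogeneous activations and to finite width. It gives order $\delta/\sqrt{\log n}$ by combining the closed form of the kernel, the Taylor series of $\arcsin$, the Schur product theorem, Gershgorin's theorem above a cutoff degree, and Wallis' estimate for the coefficients. To reach the bound of \citet{kmm} one then adds the packing estimate $n\le(1+2/\delta)^d$, which yields order $\delta/\sqrt{d\log(1+2/\delta)}$. Our lower bound uses none of these six ingredients, and it does not lose the logarithm. Song's bound remains the better one when $\log n$ is much smaller than $d$.

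\paragraph{Prior work behind our techniques.}
\citet{eldan} introduced the density $|\widehat{\one_B}|^2$ into the study of neural networks, and observed that multiplying a ridge function by $\widehat{\one_B}$ confines its Fourier transform to a tube. They used this to prove depth separation; see also \citet{venturi}. We borrow their device. What we add is that homogeneity lets this density replace the Gaussian exactly, and that the disjoint ends of the tubes then carry enough mass to bound the eigenvalue. Fourier methods have also long been used to bound interpolation matrices in terms of separation \citep{narcowich,ball}. The reduction to infinite width by matrix Chernoff, and the use of a close pair of points for the upper bound, are as in \citet{kmm}. For deep networks we use the layerwise decomposition of \citet{nguyen} and the sign symmetrization of \citet{hanin}.

\section{Shallow networks}\label{sec:shallow}

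In this section the network is
\[
f(x)=\frac1{\sqrt{d_1}}\sum_{j=1}^{d_1}v_j\,\sigma(\ip{w_j}{x}),
\]
with parameters $w_j\in\R^d$ and $v_j\in\R$. Almost surely, at each data point,
\begin{equation}\label{eq:grad}
\nabla_{w_j}f(x)=\frac{v_j\,\dot\sigma(\ip{w_j}{x})\,x}{\sqrt{d_1}},
\qquad
\partial_{v_j}f(x)=\frac{\sigma(\ip{w_j}{x})}{\sqrt{d_1}} .
\end{equation}

\begin{theorem}\label{thm:shallow}
Let $d,n\ge2$, $\epsilon\in(0,1)$ and $\delta,\delta'\in(0,\sqrt2]$. Let $x_1,\dots,x_n\in\S^{d-1}$ be $\delta$-separated, with some two of them at distance at most $\delta'$, and put
\[
\lambda=\frac{\delta}{\sqrt d}.
\]
If $d_1\ge800\,\frac{\|X\|^2}{\lambda}\log\frac{2n}{\epsilon}$, then with probability at least $1-\epsilon$,
\[
\frac{\lambda}{200}\le\lmin(K)\le12\,\delta' .
\]
\end{theorem}

Theorem 1 of \citet{kmm} is this statement for $d\ge3$, with unspecified absolute constants and with $\lambda$ replaced by
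\[
\lambda_*=\Lambda^{-3}\delta^2,\qquad \Lambda=1+\frac{d\log(1/\delta)}{\log d}.
\]
Whenever $0<\lambda_*\lesssim\lambda$, Theorem~\ref{thm:shallow} has a weaker hypothesis and a stronger conclusion. For $\delta\le1/2$ we have $\Lambda\gtrsim d/\log d$, so that
\begin{equation}\label{eq:compare}
\Lambda^3\gtrsim d^{5/2},
\end{equation}
and $\lambda_*\lesssim\lambda$ follows. The same holds if $1/2$ is replaced by any fixed number below $1$. It holds for all $\delta\le\sqrt2$ if $\log(1/\delta)$ is read as $\log(2/\delta)$.

Some such reading is necessary. At $\delta=1$ the printed formula gives $\lambda_*=1$ in every dimension, which the following result rules out.

\begin{proposition}\label{prop:sharp}
Let $d\ge2$ and $\delta\in(0,\sqrt2)$, with $\delta\le5/4$ or $d\le10$. There is a $\delta$-separated set of at least two points in $\S^{d-1}$, with all distances below $\sqrt2$, such that $\E\lmin(K)\lesssim\delta/\sqrt d$ at every width $d_1$.
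\end{proposition}

The proof, in Appendix~\ref{app:sharp}, adapts a construction of \citet{song}. The proposition covers every pair $(d,\delta)$ with $\delta<\sqrt2$ and $\Lambda>0$, because $\Lambda>0$ means $\delta<d^{1/d}$, and $d^{1/d}<5/4$ for $d\ge11$. By Markov's inequality, the printed lower bound can thus hold only where $\lambda_*\lesssim\lambda$, and there Theorem~\ref{thm:shallow} implies it. Finally, if $\Lambda\le0$ then $\lambda_*$ is negative or undefined, so the printed lower bound and width condition have no content. In that case $\delta'>1$, and step 5 below gives the upper bound as soon as $d_1\ge\log(1/\epsilon)$.

\subsection{Proof of Theorem~\ref{thm:shallow}}\label{sec:proof}

Besides Plancherel's identity we use two standard facts.

\emph{Matrix Chernoff} \citep[Theorem 1.1]{tropp}. If $Z_1,\dots,Z_m$ are iid symmetric $n\times n$ matrices with $0\preceq Z_j\preceq RI$ and $\E Z_j\succeq\mu I$, where $R,\mu>0$, then
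\begin{equation}\label{eq:chernoff}
\P\Big(\lmin\Big(\frac1m\sum_{j=1}^mZ_j\Big)\le\frac\mu2\Big)\le n\,e^{-m\mu/(8R)} .
\end{equation}

\emph{Hilbert transform} \citep[Section 5.1]{grafakos}. For $u\in L^2(\R)$,
\begin{equation}\label{eq:hilbert}
Hu(t)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{u(s)}{t-s}\,ds
\qquad\text{satisfies}\qquad
\widehat{Hu}=-\iu\,\sgn\cdot\,\widehat u .
\end{equation}

\paragraph{1) Reduce to infinite width.}
The lower bound comes from the following inequality, which we prove in steps 2--4.

\begin{lemma}\label{lem:key}
If $x_1,\dots,x_n\in\S^{d-1}$ are $\delta$-separated, then for every $z\in\R^n$,
\[
\E\Big(\sum_{i=1}^nz_i\,\dot\sigma(\ip{w}{x_i})\Big)^2\ge\frac{\lambda}{30}\,\|z\|^2 .
\]
\end{lemma}

Let $D_j=\diag(\dot\sigma(X^Tw_j))$ and $Z_j=\one\{|v_j|\ge1\}\,D_jX^TXD_j$. Then $0\preceq Z_j\preceq\|X\|^2I$, and $K\succeq\frac1{d_1}\sum_jZ_j$ by \eqref{eq:grad}. Since $\P(|v_j|\ge1)>0.3$, applying Lemma~\ref{lem:key} in each of the $d$ coordinates gives
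\[
z^T(\E Z_j)z\ge0.3\;\E\Big\|\sum_iz_ix_i\,\dot\sigma(\ip{w}{x_i})\Big\|^2
\ge\frac{\lambda}{100}\sum_i\|z_ix_i\|^2=\frac{\lambda}{100}\|z\|^2 .
\]
By \eqref{eq:chernoff} and the width condition, $\lmin(K)\ge\lambda/200$ with probability at least $1-\epsilon/2$.

\paragraph{2) Pass to Fourier space.}
Given $x\in\S^{d-1}$, write points of $\R^d$ as $y+tx$ with $y\perp x$. For $u\in L^2(\R^d)$ let $P_xu=\frac12(u+\iu Hu)$, where $H$ acts in the variable $t$. Since $\dot\sigma=\frac12(1+\sgn)$ away from $0$, transforming first in $t$ and then in $y$ gives, by \eqref{eq:hilbert},
\begin{equation}\label{eq:multiplier}
\widehat{P_xu}(w)=\dot\sigma(\ip{w}{x})\,\widehat u(w).
\end{equation}
The function $g(w)=\sum_iz_i\dot\sigma(\ip{w}{x_i})$ depends only on the direction of $w$. We may therefore compute $\E g(w)^2$ with any rotation invariant probability density in place of the Gaussian. We choose $|\widehat{\one_B}|^2/|B|$. With $h_i=P_{x_i}\one_B$, Plancherel's identity gives
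\begin{equation}\label{eq:plancherel}
\E g(w)^2=\frac1{|B|}\int\big|g\,\widehat{\one_B}\big|^2=\frac1{|B|}\int\Big|\sum_iz_ih_i\Big|^2 .
\end{equation}

\paragraph{3) Keep only the ends of the tubes.}
The operator $P_{x_k}$ acts separately on each line parallel to $x_k$. Hence $h_k$ vanishes on the lines that miss $B$, that is, outside the tube of radius $1$ around $\R x_k$. Consider the ends of the $i$th tube,
\[
U_i=\{y+tx_i:\ y\perp x_i,\ \|y\|<1,\ |t|\ge3/\delta\}.
\]
For $k\ne i$ the sine of the angle between $x_i$ and $x_k$ is $\frac12\|x_i-x_k\|\,\|x_i+x_k\|\ge\delta/\sqrt2$, as the larger of the two norms is at least $\sqrt2$. So for $|t|\ge3/\delta$ the point $tx_i$ is at distance at least $3/\sqrt2>2$ from $\R x_k$, and $U_i$ misses the $k$th tube. Thus the sets $U_i$ are disjoint, every $h_k$ with $k\neq i$ vanishes on $U_i$, and
\begin{equation}\label{eq:disjoint}
\int\Big|\sum_iz_ih_i\Big|^2\ge\sum_iz_i^2\int_{U_i}|h_i|^2 .
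\end{equation}

\paragraph{4) Integrate over one tube.}
For $\|y\|<1$ the line $y+\R x_i$ meets $B$ in the interval $|t|<a$, where $a=\sqrt{1-\|y\|^2}$. On $U_i$ we have $|t|>1$, so by convexity
\[
|h_i(y+tx_i)|=\frac1{2\pi}\int_{-a}^a\frac{ds}{|t|-s}\ge\frac{a}{\pi|t|}.
\]
Since $\int_{|t|\ge3/\delta}t^{-2}dt=2\delta/3$ and $|B|=2\int a\,dy$, we obtain
\[
\frac1{|B|}\int_{U_i}|h_i|^2\ge\frac{\delta}{3\pi^2}\,\frac{\E a^2}{\E a}\ge\frac{\delta}{30}\sqrt{\E a^2},
\]
where $y$ is uniform in the unit ball of $x_i^\perp$ and the last step uses Cauchy--Schwarz. Here $\E a^2=1-\frac{d-1}{d+1}\ge\frac1d$. Together with \eqref{eq:plancherel} and \eqref{eq:disjoint}, this proves Lemma~\ref{lem:key}.

\paragraph{5) Upper bound.}
Let $x,x'$ be two data points with $\|x-x'\|\le\delta'$, and put $u_j=\dot\sigma(\ip{w_j}{x})x-\dot\sigma(\ip{w_j}{x'})x'$. Testing $K$ on the difference of the two corresponding coordinate vectors and using \eqref{eq:grad},
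\[
\lmin(K)\le\frac12\|\nabla_{\bm\theta}f(x)-\nabla_{\bm\theta}f(x')\|^2=\frac1{2d_1}\sum_jY_j,
\qquad Y_j=v_j^2\|u_j\|^2+\ip{w_j}{u_j}^2 .
\]
Let $p_j$ be the projection of $w_j$ onto the plane spanned by $x$ and $x'$. The vector $u_j$ lies in this plane and depends only on the direction of $p_j$. Hence $Y_j\le Q_j\|u_j\|^2$, where $Q_j=v_j^2+\|p_j\|^2\sim\chi^2_3$ is independent of $u_j$.

If $\varphi$ is the angle between $x$ and $x'$, the two indicators in $u_j$ differ with probability $\varphi/\pi\le\sin(\varphi/2)\le\delta'/2$. In that case $\|u_j\|=1$, and otherwise $\|u_j\|\le\delta'$. Therefore
\begin{equation}\label{eq:u}
\|u_j\|^2\le2,\qquad\E\|u_j\|^2\le\delta'/2+\delta'^2\le2\delta' .
\end{equation}
We have $\E e^{sQ_j/8}=(1-s/4)^{-3/2}\le1+s$ for $s\in[0,2]$, where by convexity it suffices to check the endpoints. So $\E e^{Y_j/8}\le1+2\delta'\le e^{2\delta'}$, and Markov's inequality gives
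\[
\P\big(\lmin(K)>12\delta'\big)\le\P\Big(\sum_jY_j/8>3d_1\delta'\Big)\le e^{-d_1\delta'} .
\]
This is at most $\epsilon/2$, because $\delta'\ge\delta\ge\lambda$ and $\|X\|\ge1$. A union bound with step 1 completes the proof of Theorem~\ref{thm:shallow}. \qed

\section{From shallow to deep networks}\label{sec:deep}

Now let $W_l\in\R^{d_l\times d_{l-1}}$ for $l\in[L]$, with $d_L=1$, and define
\[
\alpha_0(x)=x,\qquad
\alpha_l(x)=\sqrt{2/d_l}\;\sigma\big(W_l\alpha_{l-1}(x)\big)\quad(l\in[L-1]),\qquad
f(x)=W_L\alpha_{L-1}(x).
\]
By homogeneity this is the normalized deep network of \citet{kmm}.

\begin{theorem}\label{thm:deep}
Let $d\ge2$, $L\ge3$, $\epsilon\in(0,1/3)$ and $\delta\in(0,\sqrt2]$. Let $x_1,\dots,x_n\in\S^{d-1}$ be $\delta$-separated and put $\lambda=\delta/\sqrt d$. If
\[
d_1\gtrsim\frac{d\,\|X\|^2}{\lambda^3}\log\frac n\epsilon
\qquad\text{and}\qquad
d_l\gtrsim L^2\log\frac{nL}\epsilon\quad\text{for all }l\in[L-1],
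\]
then $\lambda^3\lesssim\lmin(K)\lesssim L$ with probability at least $1-\epsilon$.
\end{theorem}

Theorem 8 of \citet{kmm} has the lower bound $\Lambda^{-3}\delta^4$. It assumes $d_1\ge\dots\ge d_{L-1}\gtrsim2^L\log(nL/\epsilon)$ and $d_1\gtrsim N\log N\log(n/\epsilon)$, where $N=n\Lambda^3\delta^{-4}$. Under \eqref{eq:compare} we have $\Lambda^{-3}\delta^4\lesssim\lambda^3/d$, and always $\|X\|^2\le n$. So Theorem~\ref{thm:deep} contains that result for $\delta$ at most any fixed number below $1$. We make no claim about its printed form for larger $\delta$.

\subsection{Proof outline for Theorem~\ref{thm:deep}}

Define the backpropagated vectors by $\beta_L(x)=1$ and
\[
\beta_l(x)=\sqrt{2/d_l}\;\Sigma_l(x)W_{l+1}^T\beta_{l+1}(x),
\qquad\Sigma_l(x)=\diag\big(\dot\sigma(W_l\alpha_{l-1}(x))\big).
\]
If no hidden preactivation vanishes at $x$, the chain rule gives $\nabla_{W_l}f(x)=\beta_l(x)\alpha_{l-1}(x)^T$. For the lower bound we keep only $l=2$, which leads to the Gram matrix of the first-layer features. The tube argument bounds its expectation.

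\begin{lemma}\label{lem:relu}
If $x_1,\dots,x_n\in\S^{d-1}$ are $\delta$-separated, then for every $z\in\R^n$,
\[
\E\Big(\sum_{i=1}^nz_i\,\sigma(\ip{w}{x_i})\Big)^2\ge\frac{\lambda^3}{2400}\,\|z\|^2 .
\]
\end{lemma}

The other layers enter only through norms at a single input.

\begin{lemma}\label{lem:norms}
Fix $x\in\S^{d-1}$ and $\eta\in(0,1)$, and suppose that $d_l\gtrsim L^2\log(L/\eta)$ for all $l\in[L-1]$. With probability at least $1-\eta$, no hidden preactivation vanishes at $x$, and $\|\alpha_{l-1}(x)\|^2$ and $\|\beta_l(x)\|^2$ lie in $[e^{-1},e]$ for all $l\in[L]$.
\end{lemma}

Appendix~\ref{app:deep} proves both lemmas and deduces the theorem.

\section{Conclusion}

\paragraph{Summary and implications.}
After a change of radial density and a Fourier transform, each point of a separated dataset has a region to which no other point contributes. Integrating over these regions gives the lower bound $\delta/\sqrt d$ for shallow networks, and one exponential moment gives the upper bound $\delta'$.

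\paragraph{Limitations.}
The change of density requires a homogeneous activation. Our lower bounds do not improve when $n$ is small, and the upper bound for deep networks does not depend on the separation.

\paragraph{Future work.}
We used only the second layer of the deep network. It would be interesting to know whether the first layer yields order $\delta/\sqrt d$ under the width conditions of Theorem~\ref{thm:deep}.

\begin{thebibliography}{99}

\bibitem[Ball(1992)]{ball}
K.~Ball. Eigenvalues of Euclidean distance matrices. \emph{Journal of Approximation Theory}, 68:74--82, 1992.

\bibitem[Becchetti et~al.(2026)]{becchetti}
L.~Becchetti, M.~Russo, and R.~Skorupinski. Dimension-free rank lifting from random hyperplane arrangements. arXiv:2609.39855, 2026.

\bibitem[Cho and Saul(2009)]{cho}
Y.~Cho and L.~Saul. Kernel methods for deep learning. In \emph{NeurIPS}, 2009.

\bibitem[Du et~al.(2019)]{du}
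S.~Du, X.~Zhai, B.~P\'oczos, and A.~Singh. Gradient descent provably optimizes over-parameterized neural networks. In \emph{ICLR}, 2019.

\bibitem[Eldan and Shamir(2016)]{eldan}
R.~Eldan and O.~Shamir. The power of depth for feedforward neural networks. In \emph{COLT}, 2016.

\bibitem[Grafakos(2014)]{grafakos}
L.~Grafakos. \emph{Classical Fourier Analysis}. Springer, third edition, 2014.

\bibitem[Hanin and Nica(2020)]{hanin}
B.~Hanin and M.~Nica. Products of many large random matrices and gradients in deep neural networks. \emph{Communications in Mathematical Physics}, 376:287--322, 2020.

\bibitem[Jacot et~al.(2018)]{jacot}
A.~Jacot, F.~Gabriel, and C.~Hongler. Neural tangent kernel: Convergence and generalization in neural networks. In \emph{NeurIPS}, 2018.

\bibitem[Karhadkar et~al.(2024)]{kmm}
K.~Karhadkar, M.~Murray, and G.~Mont\'ufar. Bounds for the smallest eigenvalue of the NTK for arbitrary spherical data of arbitrary dimension. In \emph{NeurIPS}, 2024. Statements are quoted from arXiv:2405.14630.

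\bibitem[Liu et~al.(2025)]{liu}
X.~Liu, T.~Mao, and J.~Xu. Condition numbers and eigenvalue spectra of shallow networks on spheres. arXiv:2511.02625, 2025.

\bibitem[Narcowich and Ward(1991)]{narcowich}
F.~Narcowich and J.~Ward. Norms of inverses and condition numbers for matrices associated with scattered data. \emph{Journal of Approximation Theory}, 64:69--94, 1991.

\bibitem[Nguyen et~al.(2021)]{nguyen}
Q.~Nguyen, M.~Mondelli, and G.~Mont\'ufar. Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. In \emph{ICML}, 2021.

\bibitem[Oymak and Soltanolkotabi(2020)]{oymak}
S.~Oymak and M.~Soltanolkotabi. Toward moderate overparameterization: Global convergence guarantees for training shallow neural networks. \emph{IEEE Journal on Selected Areas in Information Theory}, 1(1):84--105, 2020.

\bibitem[Panigrahi et~al.(2020)]{panigrahi}
A.~Panigrahi, A.~Shetty, and N.~Goyal. Effect of activation functions on the training of overparametrized neural nets. In \emph{ICLR}, 2020.

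\bibitem[Song(2026)]{song}
Z.~Song. Tight worst-case bounds for the smallest eigenvalue of ReLU NTK Gram matrices. arXiv:2608.03368, 2026.

\bibitem[Tropp(2012)]{tropp}
J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12:389--434, 2012.

\bibitem[Venturi et~al.(2022)]{venturi}
L.~Venturi, S.~Jelassi, T.~Ozuch, and J.~Bruna. Depth separation beyond radial functions. \emph{Journal of Machine Learning Research}, 23:1--56, 2022.

\bibitem[Vershynin(2018)]{vershynin}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Following \citet[Lemma 2.2]{song}, who treats the inner-layer part of the NTK, we place exponentially many points in a spherical cap and discard the low-degree part of the kernel. A dimension count takes the place of his Fourier analysis on a linear code.

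\begin{proof}
The arc-cosine formulas \citep{cho} give $[\E K]_{ik}=\kappa(\ip{x_i}{x_k})$, where
\[
2\pi\kappa(t)=\pi t+2t\arcsin t+\sqrt{1-t^2}=1+\pi t+t\arcsin t+\int_0^t\arcsin s\,ds .
\]
So $\kappa$ has nonnegative Taylor coefficients, whose sum is $\kappa(1)=1$. For two points with inner product $t\in[0,1)$, step 5 and \eqref{eq:u} give
\begin{equation}\label{eq:holder}
1-\kappa(t)=\tfrac12\E Y_1\le\tfrac32\E\|u_1\|^2\le3\sqrt{2-2t}.
\end{equation}
In particular, two points at distance $\delta$ have $\E\lmin(K)\le3\delta$. This settles the case of bounded $d$, so assume that $d$ is large and $\delta\le5/4$.

By Hoeffding's inequality, two independent normalized random sign vectors in $\R^{d-1}$ have inner product exceeding $1/9$ in absolute value with probability at most $2e^{-(d-1)/162}$. By a union bound there are $n=\lfloor e^{(d-1)/324}\rfloor$ unit vectors $y_i\in\R^{d-1}$ with $|\ip{y_i}{y_k}|\le1/9$ for $i\ne k$. Put $\tau=3\delta/4$ and $x_i=(\sqrt{1-\tau^2},\tau y_i)$. Then
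\[
\|x_i\pm x_k\|\ge\tau\|y_i\pm y_k\|\ge\delta,
\qquad
\ip{x_i}{x_k}\ge1-\tfrac{10}9\tau^2>0,
\]
so the points are $\delta$-separated and all their distances are below $\sqrt2$.

Expand $\kappa(1-\tau^2+\tau^2s)=\sum_rb_rs^r$, where $b_r\ge0$ and $\sum_rb_r=1$. Let $m=\lfloor cd\rfloor$, with an absolute constant $c>0$ so small that $\binom{d+m}{m}\le(e(d+m)/m)^m\le n/2$ for all large $d$. Let $V$ consist of the $z\in\R^n$ such that $\sum_iz_ip(y_i)=0$ for all polynomials $p$ of degree at most $m$. Then $\dim V\ge n/2$.

On $V$ the quadratic form of $\E K$ agrees with that of the matrix with entries $\sum_{r>m}b_r\ip{y_i}{y_k}^r$. This matrix is positive semidefinite and has trace $n\sum_{r>m}b_r$. Hence some unit vector $z\in V$ satisfies
\[
z^T(\E K)z\le2\sum_{r>m}b_r\le4\sum_rb_r\big(1-(1-1/m)^r\big)=4\big(1-\kappa(1-\tau^2/m)\big).
\]
By \eqref{eq:holder}, $\E\lmin(K)\le z^T(\E K)z\le12\tau\sqrt{2/m}\lesssim\delta/\sqrt d$.
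\end{proof}

\section{Proofs for Section~\ref{sec:deep}}\label{app:deep}

\subsection{Proof of Lemma~\ref{lem:relu}}

\begin{proof}
We use the notation of steps 2--4. The function $\psi(\xi)=\frac12\max\{0,1-\|\xi\|^2\}$ is radial, Lipschitz and compactly supported. Its derivative in the direction $x$ is $\partial_x\psi=-t\one_B$, with Fourier transform $\iu\ip{w}{x}\widehat\psi(w)$.

By polar coordinates there is a number $M$ such that $\int q\,|\widehat\psi|^2=M\,\E q(w)$ for every continuous $q\ge0$ that is positively homogeneous of degree $2$. Taking $q(w)=\ip{w}{x}^2$ shows that $M=\int|\partial_x\psi|^2=\frac23\int a^3dy$.

Now let $h_i=P_{x_i}\partial_{x_i}\psi$. By \eqref{eq:multiplier}, $\widehat{h_i}(w)=\iu\,\sigma(\ip{w}{x_i})\widehat\psi(w)$. Each $h_i$ again vanishes outside the $i$th tube, so Plancherel's identity and \eqref{eq:disjoint} give
\[
\E\Big(\sum_iz_i\sigma(\ip{w}{x_i})\Big)^2=\frac1M\int\Big|\sum_iz_ih_i\Big|^2\ge\sum_i\frac{z_i^2}M\int_{U_i}|h_i|^2 .
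\]
On $U_i$,
\[
|h_i(y+tx_i)|=\frac1{2\pi}\Big|\int_{-a}^a\frac{s\,ds}{t-s}\Big|=\frac1\pi\int_0^a\frac{s^2\,ds}{t^2-s^2}\ge\frac{a^3}{3\pi t^2}.
\]
Since $\int_{|t|\ge3/\delta}t^{-4}dt=2\delta^3/81$, the Cauchy--Schwarz and Jensen inequalities yield
\[
\frac1M\int_{U_i}|h_i|^2\ge\frac{\delta^3}{243\pi^2}\,\frac{\E a^6}{\E a^3}
\ge\frac{\delta^3}{2400}\,(\E a^2)^{3/2}\ge\frac{\lambda^3}{2400}. \qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:norms}}

\begin{proof}
As in \citet{hanin}, we compare the network with one whose activation patterns are independent of its weights. Let $G_l$ be a standard Gaussian matrix of the same shape as $W_l$, and let $D_l$ be a $d_l\times d_l$ diagonal matrix of Bernoulli$(1/2)$ variables, with all entries independent. Set $p_0=x$, $q_L=1$ and, for $l\in[L-1]$,
\[
p_l=\sqrt{2/d_l}\;D_lG_lp_{l-1},\qquad q_l=\sqrt{2/d_l}\;D_lG_{l+1}^Tq_{l+1}.
\]
In each step of either recursion the two matrices are independent of the vector they act on. The squared norm is therefore multiplied by a factor distributed as the average of $d_l$ independent copies of $2b\gamma^2$, where $b$ is Bernoulli$(1/2)$ and $\gamma$ is an independent standard Gaussian. This variable is subexponential with mean $1$. By Bernstein's inequality \citep[Theorem 2.8.1]{vershynin}, the factor lies in $[1-1/L,1+1/L]$ except with probability $2e^{-cd_l/L^2}$, for an absolute constant $c>0$. Each recursion has $L-1$ steps, so with probability at least $1-\eta$ all $\|p_l\|^2$ and $\|q_l\|^2$ lie in $[e^{-1},e]$. On this event, almost surely, no entry of any $G_lp_{l-1}$ is zero.

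To couple the two networks, put $S_0=I$, $S_L=1$ and
\[
S_l=(2D_l-I)\diag\big(\sgn(G_lp_{l-1})\big)\qquad(l\in[L-1]),
\]
with $\sgn0=1$. Given $G_1,\dots,G_L$ and $D_1,\dots,D_{l-1}$, the matrix $S_l$ is a uniformly random diagonal sign matrix. Hence $(S_l)_l$ is independent of $(G_l)_l$, and the matrices $W_l=S_lG_lS_{l-1}$ are independent and standard Gaussian. We take them as the weights.

Work on the event above. If $\alpha_{l-1}=S_{l-1}p_{l-1}$, as is true for $l=1$, then $W_l\alpha_{l-1}=S_lG_lp_{l-1}$ has nonzero entries whose signs are given by $2D_l-I$. Thus $\Sigma_l=D_l$ and $\alpha_l=S_lp_l$, and by induction this holds for all $l\in[L-1]$. Downward induction then gives $\beta_l=S_lq_l$. Since each $S_l$ preserves norms, the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:deep}}

\begin{proof}
Apply Lemma~\ref{lem:norms} at every $x_i$ with $\eta=\epsilon/(2n)$. With probability at least $1-\epsilon/2$ its conclusions hold at all data points, and then
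\[
\lmin(K)\le[K]_{11}=\sum_{l=1}^L\|\beta_l(x_1)\|^2\|\alpha_{l-1}(x_1)\|^2\le e^2L .
\]
Let $A=[\alpha_1(x_1),\dots,\alpha_1(x_n)]$. On the same event, keeping only the gradient in $W_2$ and estimating the Frobenius norm row by row,
\[
z^TKz\ge\Big\|\sum_iz_i\,\beta_2(x_i)\alpha_1(x_i)^T\Big\|_F^2
\ge\lmin(A^TA)\sum_iz_i^2\|\beta_2(x_i)\|^2\ge e^{-1}\lmin(A^TA)\|z\|^2 .
\]

It remains to bound $\lmin(A^TA)$. Let $w_j^T$ be the rows of $W_1$ and put
\[
Z_j=\one\{\|w_j\|^2\le4d\}\;\sigma(X^Tw_j)\sigma(X^Tw_j)^T .
\]
Then $A^TA\succeq\frac2{d_1}\sum_jZ_j$ and $0\preceq Z_j\preceq4d\|X\|^2I$. The length and direction of $w$ are independent, and
\[
\E\big[\|w\|^2\one\{\|w\|^2>4d\}\big]\le\frac{\E\|w\|^4}{4d}=\frac{d+2}4\le\frac12\E\|w\|^2 .
\]
By homogeneity and Lemma~\ref{lem:relu}, it follows that
\[
\E Z_j\succeq\tfrac12\,\E\big[\sigma(X^Tw)\sigma(X^Tw)^T\big]\succeq\frac{\lambda^3}{4800}\,I .
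\]
By \eqref{eq:chernoff} and the condition on $d_1$, we have $\lmin(A^TA)\ge\lambda^3/4800$ with probability at least $1-\epsilon/2$. A union bound finishes the proof.
\end{proof}

\end{document}
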